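# Robustness of Nonconvex Global Optimization Problems with Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal solution of a nonconvex problem may be an isolated feasible point that disappears under the slightest perturbation. We ask how likely this is when the right-hand sides have a density. Consider a problem on a cube, with $m\ge2$ equality constraints and $d=n-m\ge1$ degrees of freedom. If the equalities are d.c. and $d\le2$, then almost surely every feasible point is nonisolated and stable under all small continuous perturbations of the constraints. For $d\ge3$ this can fail almost surely. For equalities of class $C^k$, $k>1$, the dividing line is $d=2(k-1)$. Below this line we determine the worst-case measure of the right-hand sides for which some ε-perturbation leaves an ε-feasible point farther than η from the feasible set. For fixed small η it has order $\varepsilon^{\min\{1,\,2-(d+2)/k\}}$, up to a logarithm when $k=d+2$. For d.c. equalities with $d=1$ it has order $\sqrt\varepsilon$.

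**Key words:** D.c. constraints, Essential optimal solution, Isolated feasible point, Robust global optimization, Sard's theorem, ε-approximate optimal solution.

## 1. Introduction

Many nonconvex models lead to a problem

$$\min\{f(x)\mid h(x)\ge b,\ l(x)=t,\ x\in D\},\tag{P}$$

where $D=[0,1]^n$ and the functions $f$, $h=(h_1,\dots,h_{m_1})$, $l=(l_1,\dots,l_m)$ are continuous. We assume throughout that $d:=n-m\ge1$. A point of $D$ is *ε-feasible* if it violates no constraint by more than ε. Most global methods aim at an *ε-approximate optimal solution*, that is, a minimizer of $f$ over the ε-feasible points.

Tuy [16] showed that such a point may be far from every feasible point, and that the true optimum may be isolated and of no practical use. He proposed to seek an *essential optimal solution*, which minimizes $f$ over the set $S^*$ of nonisolated points of the feasible set $S$. His reasons were that the condition $S=S^*$ is hard to check, and that one does not know how small ε has to be. His finite method relies on a margin in the constraints, which equalities never leave.

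The right-hand sides in the examples of [16] are carefully tuned. It is natural to ask whether the pitfall needs such tuning. *If $(b,t)$ is drawn from a density, how likely is the pitfall, and which tolerance avoids it?*

An *ε-perturbation* of the constraints is a continuous pair $(\tilde h,\tilde l)$ whose components differ from those of $(h,l)$ by at most ε on $D$. No control of derivatives is assumed. A feasible point $x$ is *stable* if for each neighbourhood of $x$ there is an $\varepsilon>0$ such that every ε-perturbation has a feasible point in that neighbourhood.

We consider two classes of equalities. The map $l$ is *d.c.* if each component is the difference of two Lipschitz convex functions on $\mathbb R^n$, called its *convex parts*. For real $k>1$ put $\kappa=\lceil k\rceil-1$. We write $l\in C^k$ if the derivatives of order $0,\dots,\kappa$ are bounded and those of order κ are Hölder with exponent $k-\kappa$. The largest of these bounds and Hölder constants is $\|l\|_k$. Thus $C^2$ here means that the gradient is Lipschitz.

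The usual answer to our question is that a constraint qualification holds for almost every right-hand side [15]. By Sard's theorem, in the form given by Bates [3], this is true when $d\le k-1$. Examples going back to Whitney [17] show that this restriction is needed. Yomdin's quantitative version [18] gives an exceptional set of measure $O(\varepsilon^{1-(d+1)/k})$. Related results are known for semialgebraic and tame data [5, 10], and for d.c. maps of two variables [14]. Solvability of a single system under all continuous perturbations is studied in [8].

We show that robustness holds well beyond the range of these constraint qualifications. With at most one equality, continuity alone makes the pitfall a null event. With $m\ge2$ equalities the picture is as follows.

| Equalities | Almost surely $S=S^*$ and all points stable | Can fail almost surely | Worst-case order of the risk at tolerance ε |
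|---|---|---|---|
| $C^k$ | $d\le2(k-1)$ | $d>2(k-1)$ | $\varepsilon^{\min\{1,\,2-(d+2)/k\}}$ if $d<2(k-1)$, $k\ne d+2$ |
| d.c. | $d\le2$ | $d\ge3$ | $\sqrt\varepsilon$ if $d=1$ |

The last column, made precise below, is the main result. It covers all ε-perturbations simultaneously, including those chosen after the right-hand side is known.

Section 2 shows that the pitfall can persist under random right-hand sides and defines the risk. Section 3 gives the criterion for almost sure stability, and Section 4 bounds the risk for smooth constraints. Section 5 treats d.c. constraints. Section 6 shows by examples that the bounds are attained, and Section 7 draws some conclusions.

Throughout, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. The letter $C$ denotes constants depending only on the dimensions, on $k$, and on the Lipschitz constants of the convex parts.

## 2. Persistence of the Pitfall

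We use a variant of Kaufman's singular map of a cube onto a square [11]. Fix $\nu\ge3$, $a>0$ and $J\le\infty$. For $0\le j\le J$ let $\delta_j$ be distinct numbers of the form $i^{-2}$, with $i\ge2$ an integer.

The cube $[0,1/3]^\nu$ is the *slot* of generation 0. A slot of generation $j$ contains a concentric closed cube, its *core*, which is smaller by the factor $1-\delta_j$. If $j<J$, the core is divided into $4^\nu$ equal slots of generation $j+1$. Since $\prod(1-\delta_j)\ge1/2$, slots of generation $j$ have side at least $4^{-j}/6$.

For each slot ω of generation $j$ take a smooth function $\psi_\omega$ with values in $[0,1]$, equal to 1 on the core and supported in the interior of the slot. Its derivatives of order $i\le\kappa+1$ can be bounded by $C(\delta_j4^{-j})^{-i}$.

Likewise, divide the square $[0,a]^2$ repeatedly into $4^\nu$ equal squares. Match slots with squares of the same generation, respecting inclusion. Let $z_\omega$ be the centre of the square matched with ω. Let $\omega'$ be the parent of ω, with $z_{\omega'}=0$ in generation 0. Define

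$$\Phi=\sum_\omega(z_\omega-z_{\omega'})\,\psi_\omega:\ [0,1]^\nu\to\mathbb R^2 .$$

**LEMMA 1.** *Suppose that*

$$a\,2^{-\nu j}\le A\,(\delta_j4^{-j})^k\quad\text{for all }j.\tag{1}$$

*Then $\|\Phi\|_k\le CA$. If $J<\infty$, the image of Φ is a null set that comes within $a2^{-\nu J}$ of every point of $[0,a]^2$. If $J=\infty$, almost every point of $[0,a]^2$ has exactly one preimage under Φ, and none under the sums over finitely many generations.*

*Proof.* By (1), each term has $C^k$ norm at most $CA$, and the series converges with its derivatives up to order κ. The derivatives of positive order of different terms are nonzero on disjoint sets. At any two points at most two terms therefore contribute to them, which gives the norm bound.

A point in the slot ω but outside its core is mapped to the segment $[z_{\omega'},z_\omega]$. A core of generation $J$ is mapped to $z_\omega$, and points outside all slots are mapped to 0. Every remaining point is the intersection of an infinite nested sequence of cores, and is mapped to the intersection of the matched squares. The segments and the boundaries of the squares form a null set, and the assertions follow. □

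**PROPOSITION 1.** *Let $m\ge2$ and $d>2(k-1)$. There are $l\in C^k$ and a linear $f$ such that, for almost every $t\in[0,1]^m$, problem* (P) *without inequalities has a unique optimal solution, which is isolated and unstable. The optimal value is at most $1/3$, whereas the essential optimal value lies in $[2/3,1]$.*

*Proof.* Take $\nu=d+2>2k$, $a=1$, $J=\infty$ and $\delta_j=(j+2)^{-2}$. Then (1) holds for some $A$. Let χ be smooth, zero on $[0,2/3]$ and equal to 1 near 1. For $x=(w,y)\in[0,1]^{m-2}\times[0,1]^\nu$ put

$$f(x)=y_1,\qquad l(x)=\bigl(w,\ \Phi(y)+\chi(y_1)(y_2,y_3)\bigr).$$

By Lemma 1, for almost every $t$ exactly one feasible point has $y_1\le2/3$, and it has $y_1\le1/3$. Truncating the series for Φ is an arbitrarily small perturbation that leaves no feasible point with $y_1\le2/3$. Finally, there is a segment of feasible points with $y_1$ near 1. □

Maps of class $C^2$ are d.c., so the example applies to d.c. equalities whenever $d\ge3$. Lipschitz functions are differences of increasing functions. Taking $k<3/2$, the example therefore applies to the equalities of monotonic optimization for every $d\ge1$.

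To measure the risk at a given tolerance, call a right-hand side *$(\varepsilon,\eta)$-safe* if, for every ε-feasible point $x$, every ε-perturbation has a feasible point within distance η of $x$. For a problem without inequalities, let $U_l(\varepsilon,\eta)$ be the outer Lebesgue measure of the set of $t$ that are not safe. If $t$ has a bounded density, the probability of being unsafe is at most a constant times $U_l$.

**REMARK 1.** Let the right-hand side be safe and let $f$ be $L$-Lipschitz. Feasible points of an ε-perturbation are ε-feasible. Hence the optimal values of all ε-perturbed problems, (P) included, lie in $[\gamma,\gamma+L\eta]$, where γ is the optimal value of the ε-relaxation. Moreover, every ε-approximate optimal solution is within η of a feasible $L\eta$-optimal solution of each of these problems.

## 3. Almost Sure Stability Criterion

**PROPOSITION 2.** *Let $h$ be continuous, and assume one of the following:*

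(a) *$m\le1$ and $l$ is continuous;*

(b) *$l\in C^k$ and $d\le2(k-1)$;*

(c) *$l$ is d.c. and $d\le2$.*

*Then for almost every $(b,t)$ all feasible points of* (P) *are nonisolated and stable. In particular, the optimal and the essential optimal solutions coincide for every $f$.*

Call a continuous map $l$ from an open subset of $\mathbb R^e$ to $\mathbb R^m$ *admissible* if, for almost every $t$, each solution of $l(x)=t$ is stable, and is also nonisolated when $e>m$. This property is local and is invariant under homeomorphisms of the domain. A map whose image is null is admissible.

**LEMMA 2.** (i) *If $e\ge m\ge1$ and φ is continuous, then the map $l(s,y)=(s,\varphi(s,y))$, with $s\in\mathbb R^{m-1}$, is admissible.*

(ii) *Let Γ be a proper open face of $D$, or the graph of a continuous function in the interior of the domain of $l$. A stable solution for $l|_\Gamma$ is a stable and nonisolated solution for $l$.*

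*Proof.* (i) We may assume that the domain is a product of open sets. For each rational closed ball $B$ in the second factor, the graphs of $s\mapsto\min_B\varphi(s,\cdot)$ and $s\mapsto\max_B\varphi(s,\cdot)$ are null. Let $t=(s,\tau)$ avoid all these graphs, and let $(s,y)$ be a solution.

Every small rational ball $B$ around $y$ contains points $y^\pm$ with $\varphi(s,y^-)<\tau<\varphi(s,y^+)$. Join them by a path in $B$. On the product of a small cube around $s$ with this path, $l-t$ satisfies the sign conditions of the Poincaré–Miranda theorem strictly. So do all sufficiently small perturbations, which proves stability. If $e>m$, the path can be chosen to avoid $y$, and it then carries another solution.

(ii) Stability is clear. There are arbitrarily small translations $v$ that move Γ off itself and, near the given solution, keep it in the domain. There $l(\cdot+v)$ is a small perturbation of $l|_\Gamma$, and it extends to one on all of Γ by Tietze's theorem. Hence $l=t$ has nearby solutions on $\Gamma+v$. □

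We also need the following theorem of Moreira [13]; see also [7, Theorem 1.1].

**(M)** *If $l$ is locally of class $C^k$ on an open subset of $\mathbb R^e$, and $\rho<\min\{e,m\}$, then the image of $\{\operatorname{rank}Dl\le\rho\}$ has zero Hausdorff measure of dimension $\rho+(e-\rho)/k$.*

*Proof of Proposition 2.* First omit the inequalities. The case $m=0$ is trivial. By Lemma 2(ii), it suffices to show that $l$ is admissible on each open face of $D$, including the interior. Faces of dimension $e<m$ have null images, so let $e\ge m$.

Case (a) is Lemma 2(i), and we may now assume $m\ge2$. In case (b), near a point where $\operatorname{rank}Dl\ge m-1$ we can use $m-1$ components of $l$ as coordinates, and Lemma 2(i) applies. The other points have a null image by (M), because

$$m-2+\frac{e-m+2}{k}\le m-2+\frac{d+2}{k}\le m.$$

Case (c) is Lemma 5 in Section 5.

Now restore the inequalities. For a rational closed ball $B$, let $G_B$ be the closed set of $(b,t)$ for which $B$ contains a feasible point. Write $\mathbf 1=(1,\dots,1)$. The Borel set

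$$\{(b,t)\in G_B\mid (b+\delta\mathbf 1,t)\notin G_B\ \ \forall\delta>0\}$$

meets each line parallel to $(\mathbf 1,0)$ at most once, so it is null. Outside these countably many sets, every feasible point is a limit of points $x'$ with $l(x')=t$ and $h(x')>b$. By the first part of the proof, for almost every $t$ all such $x'$ are stable and nonisolated. Both properties pass to the limit. □

## 4. Choosing the Tolerance

**PROPOSITION 3.** *Let $m\ge2$, $d<2(k-1)$, $\|l\|_k\le1$ and $0<\varepsilon\le\eta^k\le1$. Then*

$$U_l(\varepsilon,\eta)\le C\left(\frac{\varepsilon}{\eta^{d+1}}+\varepsilon^{\,2-(d+2)/k}\right),\tag{2}$$

*where the second term is to be multiplied by $\log(2/\varepsilon)$ if $k=d+2$.*

Discarding all nearly critical values of $l$ would remove too many right-hand sides. Instead, we pass from approximate solvability to robust solvability one equation at a time. The loss at each step is controlled by the topology of the set defined by the *other* $m-1$ equations. Certifying a robust zero by a cohomology class is classical (see [8]). The new step is to count how often this class can vanish.

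Let $r_1$ and $r_0$ be the largest powers of $1/2$ not exceeding $\eta/\sqrt n$ and $\varepsilon^{1/k}/\sqrt n$, respectively, so that $r_0\le r_1$. Patch together local Taylor polynomials of $l$ of degree κ, using the partition of unity formed by the tensor-product cubic B-splines of mesh $r_0$. This gives a twice continuously differentiable map $p$ which is a polynomial of bounded degree on each dyadic cube of side $r_0$. By Taylor's formula,

$$|p-l|\le Cr_0^k,\qquad \|Dp-Dl\|\le Cr_0^{k-1}.\tag{3}$$

Fix $\alpha=C\varepsilon$ with $\alpha>\varepsilon+\max|p-l|$.

Let $Q\subset D$ be a closed dyadic cube of side $r_1$. Call $t$ *bad for $Q$* if $Q$ contains an ε-feasible point, but some ε-perturbation omits the value $t$ on $Q$. Every unsafe $t$ is bad for some $Q$. For $1\le j\le m$ and $s=(t_i)_{i\ne j}$ put

$$W_j(s)=\{x\in Q\mid |p_i(x)-t_i|<\alpha\ (i<j),\ \ |p_i(x)-t_i|\le\alpha\ (i>j)\}.$$

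We write $H_c^*$ for cohomology with compact supports and coefficients in $\mathbb Z/2$, and $\beta(X)=\dim H_c^*(X)$. All sets involved are locally compact and semialgebraic. We use two standard facts.

- For $Y$ closed in $X$ there is a long exact sequence, natural under proper maps,
$$\cdots\to H_c^i(X\setminus Y)\to H^i_c(X)\to H^i_c(Y)\xrightarrow{\ \delta\ }H_c^{i+1}(X\setminus Y)\to\cdots.\tag{4}$$
- By Hardt's theorem [4, Theorem 9.3.2], a semialgebraic family of sets, with finitely many marked subsets, is trivial over each piece of a finite semialgebraic partition of the parameter space. In particular, β is bounded on such a family.

**LEMMA 3.** *The set of $t$ that are bad for $Q$ has outer measure at most*

$$12\,\alpha\sum_{j=1}^m\int_{\mathbb R^{m-1}}\beta(W_j(s))\,ds .$$

*Proof.* For $0\le j\le m$ let

$$X_j(t)=\{x\in Q\mid |p_i(x)-t_i|<\alpha\ (i\le j),\ \ |p_i(x)-t_i|\le\alpha\ (i>j)\}.$$

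The map $(p_1,\dots,p_j)$ is proper from $X_j(t)$ to an open $j$-dimensional box. Let $u_j(t)\in H_c^j(X_j(t))$ be the pullback of the generator. This class is determined by $X_0(t)$ and its subsets $\{p_i=t_i\pm\alpha\}$, because two maps into a box that respect its faces are linearly homotopic. By Hardt's theorem, the set $\{t\mid u_j(t)=0\}$ is therefore semialgebraic, hence measurable.

Let $t$ be bad. Then $X_0(t)$ is nonempty and compact, so $u_0(t)\ne0$. With $Y=Q\setminus X_m(t)$, the class $u_m(t)\in H^m(Q,Y)$ is the pullback of the generator under

$$p:(Q,Y)\to(\mathbb R^m,\mathbb R^m\setminus\{t\}).$$

By the choice of α, this map of pairs is linearly homotopic to every ε-perturbation of $l$. One such perturbation omits $t$, so $u_m(t)=0$. Consequently, for some $j$,

$$u_{j-1}(t)\ne0,\qquad u_j(t)=0.\tag{5}$$

Fix $j$ and $s$, and put $W=W_j(s)$. We estimate the measure of the set of $\tau=t_j$ satisfying (5). Let $O=\prod_{i<j}(t_i-\alpha,t_i+\alpha)$, and let $u\in H_c^{j-1}(W)$ be the pullback of the generator of $H_c^{j-1}(O)$. Then $u_{j-1}(t)$ is the restriction of $u$ to the closed slab $W\cap\{|p_j-\tau|\le\alpha\}$.

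The complement of $X_j(t)$ in $W$ is the disjoint union of the closed sets

$$W^-_\tau=W\cap\{p_j\le\tau-\alpha\},\qquad W^+_\tau=W\cap\{p_j\ge\tau+\alpha\}.$$

In (4) we have $\delta(0,u|_{W_\tau^+})=u_j(t)$. Indeed, for large $R$ the corresponding identity holds in $O\times[-R,R]$, where the restriction map is the diagonal $\mathbb Z/2\to(\mathbb Z/2)^2$. It pulls back under the proper map $(p_1,\dots,p_j)$. So if (5) holds, exactness gives a class $w_\tau\in H_c^{j-1}(W)$ with

$$w_\tau|_{W^-_\tau}=0,\qquad w_\tau|_{W_\tau^+}=u|_{W_\tau^+}.$$

Let $\tau_1<\dots<\tau_N$ satisfy (5), with gaps at least $2\alpha$. On the slab at $\tau_{i'}$, the class $w_{\tau_i}$ vanishes if $i'<i$, and equals the nonzero restriction of $u$ if $i'>i$. It follows that the classes $w_{\tau_i}$ with $i$ odd and $i<N$ are linearly independent. Indeed, a nontrivial combination with least index $i$ is nonzero on the slab at $\tau_{i+1}$.

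Thus $\lfloor N/2\rfloor\le\beta(W)$. Also $u\ne0$ if $N\ge1$, so $N\le3\beta(W)$. A maximal such sequence shows that all τ satisfying (5) lie in at most $3\beta(W)$ intervals of length $4\alpha$. Fubini's theorem completes the proof. □

The next lemma uses Yomdin's method of comparing fibres with algebraic ones [19], in a multiscale form similar to that of [6]. It rests on the following estimate ([18]; see [7, Theorem 2.3]).

**(Y)** *Let $T$ be a polynomial map from a cube of side $r$ to $\mathbb R^q$. Its values at the points where the $q$-th singular value of $DT$ is at most λ are covered by $C'(1+\lambda^{1-q})$ balls of radius $\lambda r$. The constant $C'$ depends only on the dimensions, the degree and a bound for $\|DT\|$.*

On a cube of dimension less than $q$, the $q$-th singular value is taken to be zero.

**LEMMA 4.** *For each $j$, with $r$ ranging over powers of $1/2$,*

$$\int\beta(W_j(s))\,ds\le C\,r_1^{m-1}+C\,r_1^n\sum_{r_0<r\le r_1}r^{k-d-2}.$$

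*Proof.* Put $q=m-1$ and $F=(p_i)_{i\ne j}$. Then $W_j(s)=Q\cap F^{-1}(I)$, where $I$ is a partly open box with centre $s$ and half-side α.

A *cell of size $r$* is a product of $n$ factors, each an open dyadic interval of length $r$ or a point of $r\mathbb Z$. The cube $Q$ consists of $3^n$ cells of size $r_1$. Each cell splits into at most $3^n$ cells of half its size. If these are removed in order of decreasing dimension, each is open in what remains. By (4), β is therefore subadditive under such splittings.

Let $G\subset Q$ be a cell of size $r>r_0$. Let $T$ be the Taylor polynomial of degree κ of $(l_i)_{i\ne j}$ at a point of $G$. By (3), on $\bar G$ we have

$$|F-T|\le C_1r^k,\qquad\|DF-DT\|\le C_1r^{k-1}.$$

Let $K$ be the set of $x\in\bar G$ at which $DT$, restricted to the open face of $\bar G$ containing $x$, has $q$-th singular value at most $C_1r^{k-1}$. Call $G$ *regular for $s$* if $|T(x)-s|_\infty>2\alpha+C_1r^k$ for all $x\in K$. We apply (Y) on each face and use $\alpha\le Cr^k$. The set of $s$ for which $G$ is not regular then has measure at most

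$$C\,r^{(k-1)(1-q)}\,r^{kq}=C\,r^{k+m-2}.\tag{6}$$

We claim that $\beta(G\cap F^{-1}(I))\le C$ when $G$ is regular. Put $F_\theta=T+\theta(F-T)$ for $0\le\theta\le1$. On the compact set

$$\{(x,\theta)\in\bar G\times[0,1]\mid |F_\theta(x)-s|_\infty\le2\alpha\}$$

we have $x\notin K$, so $DF_\theta(x)$ is surjective along the face containing $x$. Near each such point, the equation $DF_\theta\,\xi=T-F$ has a continuously differentiable solution ξ parallel to that face. A partition of unity yields a time-dependent vector field that is tangent to all faces and solves this equation on the whole compact set.

Its flow preserves $G$ and keeps $F_\theta$ constant along trajectories with a value in $I$. It therefore maps $G\cap T^{-1}(I)$ homeomorphically onto $G\cap F^{-1}(I)$. The former set belongs to a fixed semialgebraic family, which proves the claim. The same bound holds on every cell of size $r_0$, since $F$ is a polynomial there.

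Now split cells until they are regular or have size $r_0$. We obtain $\beta(W_j(s))\le C(1+N(s))$, where $N(s)$ counts the nonregular cells of all sizes in $(r_0,r_1]$. The set $W_j(s)$ is empty unless $s$ lies in a cube of side $Cr_1$. There are at most $(3r_1/r)^n$ cells of size $r$. Integrating and using (6) gives the result. □

*Proof of Proposition 3.* Sum the bounds of Lemmas 3 and 4 over the $r_1^{-n}$ cubes $Q$. This gives

$$U_l(\varepsilon,\eta)\le C\varepsilon\Bigl(r_1^{-(d+1)}+\sum_{r_0<r\le r_1}r^{k-d-2}\Bigr).$$

The sum is $O(\varepsilon^{1-(d+2)/k})$, $O(\log(2/\varepsilon))$ or $O(1)$, according as $k<d+2$, $k=d+2$ or $k>d+2$. □

**REMARK 2.** Inequalities of the same class as $l$ can be included when $b$ ranges over a bounded set. Write them as $h(x)-Ry=b$, with $y\in[0,1]^{m_1}$ and $R$ large. This leaves $d$ unchanged, so (2) holds for the unsafe pairs $(b,t)$, with a different constant. The same applies to Proposition 4 below.

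## 5. Robustness of d.c. Constraints

A d.c. map may have a dense set of kinks, and its gradient has no modulus of continuity in general. Nevertheless it behaves here like a map of class $C^2$. Throughout this section $m\ge2$.

### 5.1. AT MOST TWO DEGREES OF FREEDOM

We use three known facts.

- The nondifferentiability points of a convex function on $\mathbb R^e$ lie on countably many graphs of d.c. functions of $e-1$ variables [20].
- A composition of locally d.c. maps is locally d.c. [9].
- A convex function agrees with a twice continuously differentiable function outside a set of arbitrarily small measure [1].

**LEMMA 5.** *A locally d.c. map from an open subset of $\mathbb R^e$ to $\mathbb R^m$ is admissible if $e\le m+2$.*

*Proof.* We use induction on $e$. For $e<m$ the image is null. For $e\ge m$ we work locally, so we may assume that $l$ has Lipschitz convex parts on $\mathbb R^e$. Let $c$ be their sum.

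The points where $c$ is not differentiable are handled by the first two facts above, the induction hypothesis and Lemma 2(ii). At any other point all convex parts are differentiable, hence strictly differentiable. If $\operatorname{rank}Dl\ge m-1$ there, the inverse function theorem for strictly differentiable maps brings $l$ locally to the form in Lemma 2(i). It remains to show that $l(E)$ is null, where

$$E=\{x\mid \nabla c(x)\text{ exists},\ \operatorname{rank}Dl(x)\le m-2\}.$$

By the third fact, the complement of a null set $N$ is a countable union of sets on each of which $l$ and $Dl$ agree with a twice continuously differentiable map and its derivative. Hence $l(E\setminus N)$ is null, by (M) with $k=2$.

For $E\cap N$ we use Minty's parametrization. The map $X=(\mathrm{id}+\partial c)^{-1}$ is 1-Lipschitz and is the gradient of a convex function. Put $Z=\{x+\nabla c(x)\mid x\in E\cap N\}$. Since $X(Z)$ is null, the area formula shows that at almost every $z\in Z$ the derivative $DX(z)$ exists, is symmetric and is singular.

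For $z,z'\in Z$ with images $x,x'$, let $\rho(z,z')=\langle x'-x,z'-z\rangle$. Then $|x'-x|^2\le\rho\le|z'-z|^2$, and

$$|l(x')-l(x)-Dl(x)(x'-x)|\le c(x')-c(x)-\langle\nabla c(x),x'-x\rangle\le\rho .$$

For $A\subset Z$ let $\mu(A)$ be the outer measure of $l(X(A))$. If $\rho\le r^2\le1$ on $A\times A$, then $l(X(A))$ lies within $r^2$ of an $(m-2)$-dimensional disc of radius $Cr$. Therefore

$$\mu(A)\le Cr^{m+2}\le Cr^e.\tag{7}$$

In particular, μ vanishes on Lebesgue null subsets of $Z$.

Let $DX(z)$ be symmetric and singular, and fix $\delta\in(0,1)$. Cover the ball $B(z,r)$ by $C\delta^{1-e}$ tubes of radius $\delta r$, parallel to a vector in $\ker DX(z)$. On the part of $Z\cap B(z,r)$ in each tube, $\rho\le4\delta^2r^2+o(r^2)$. By (7), $\mu(Z\cap B(z,r))\le C\delta r^e$ for all small $r$. Vitali's covering theorem now shows that μ is $O(\delta)$ on each bounded part of $Z$. Since δ is arbitrary, $\mu(Z)=0$. □

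### 5.2. ONE DEGREE OF FREEDOM

**PROPOSITION 4.** *If $l$ is d.c., $m\ge2$ and $d=1$, then for all $\varepsilon,\eta\in(0,1]$,*

$$U_l(\varepsilon,\eta)\le C\left(\frac{\varepsilon}{\eta^2}+\sqrt\varepsilon\right).$$

We first remove the boundary of $D$. Let π be the projection onto $D$, so that $\pi_i(x)=(|x_i|-|x_i-1|+1)/2$. If $g$ is convex and $L$-Lipschitz, then $g\circ\pi+L\sum_i(|x_i|+|x_i-1|)$ is convex, as one sees by writing $g$ as a supremum of affine functions. Thus $l\circ\pi$ is d.c. on $\mathbb R^n$. We replace $l$ and its perturbations by their compositions with π. Since π is nonexpansive, it suffices to find nearby solutions in $\mathbb R^n$.

Let $c$ be the sum of the convex parts and of a Lipschitz convex function equal to $|x|^2$ for $|x|\le\sqrt n+1$. For $x\in D$ and $0<r\le1$ put

$$M_r(x)=\{v\mid c(x+v)+c(x-v)-2c(x)\le r^2\}.$$

This is a symmetric convex body contained in the ball of radius $r$. These bodies take the place of the cubes of Section 4.

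The following covering bound is a version of known bounds for Macbeath regions [2]. We include a short proof, using the logarithmic Laplace transform (compare [12]).

**LEMMA 6.** *For $0<\theta\le1$, every set $X\subset D$ is covered by at most $C(\theta r)^{-n}$ sets $x+\theta M_r(x)$ with $x\in X$.*

*Proof.* Let $c^*$ be the conjugate of $c$. Its domain is bounded and has interior points. The function

$$V_y(p)=r^{-2}\bigl(c^*(p)+c(y)-\langle p,y\rangle\bigr)$$

is convex with minimum 0. Let $g(y)$ be the mean of the probability density proportional to $\exp(-V_y)$. Then $g$ is bounded, and $Dg(y)$ is $r^{-2}$ times the covariance matrix.

Put $K_y=\{V_y\le1\}$. By convexity, $\int\exp(-V_y)\le C\operatorname{vol}K_y$, so the density is at least $1/(C\operatorname{vol}K_y)$ on $K_y$. Consequently,

$$\langle Dg(y)w,w\rangle\ge\frac{1}{Cr^2}\Bigl(\max_{K_y}\langle p,w\rangle-\min_{K_y}\langle p,w\rangle\Bigr)^2.\tag{8}$$

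The set $K_y$ is the $r^2$-subdifferential of $c$ at $y$, whose support function is

$$w\mapsto\inf_{\lambda>0}\bigl(c(y+\lambda w)-c(y)+r^2\bigr)/\lambda .$$

Let $w$ lie on the boundary of $M_r(x)$, and let $y\in[x,x+\theta w]$. Subtract from $c$ a supporting affine function at $y$. The result is nonnegative, and is at least $r^2/2$ at one of the points $x\pm w$. That point has the form $y\pm\lambda w$ with $0<\lambda\le2$. By convexity and the formula for the support function, the width in (8) is at least $r^2/4$.

Integrating (8) along a segment, we find that $x'\notin x+\theta M_r(x)$ implies

$$|x'+g(x')-x-g(x)|^2\ge4\langle g(x')-g(x),x'-x\rangle\ge\theta^2r^2/C.$$

Choose successively points of $X$ that are not yet covered. Their images under $\mathrm{id}+g$ are $(\theta r/C)$-separated and lie in a bounded set. So the process stops after at most $C(\theta r)^{-n}$ steps. □

For each $x\in D$ choose subgradients of the convex parts, and let $T_x:\mathbb R^n\to\mathbb R^m$ be the linear map formed by their differences. By John's theorem there is a linear map $A$ with $AB\subset M_r(x)\subset\sqrt n\,AB$, where $B$ is the unit ball. Each component of

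$$R(u)=l(x+Au)-l(x)-T_xAu$$

is the difference of two convex functions with values in $[0,r^2]$ on $B$. Hence $R$ is $\Lambda r^2$-Lipschitz on $\frac12B$, with $\Lambda=4\sqrt m$.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $T_xA$. They are at most $Cr$. Call $x$ *resolved at scale $r$* if $\sigma_{m-1}\ge2\Lambda r^2$. Fix $\theta=1/(32\sqrt n)$.

**LEMMA 7.** *Let $x$ be resolved at scale $r$, with $r^2\ge16\varepsilon$. Outside a set of $t$ of measure at most $C\varepsilon\sigma_1\cdots\sigma_{m-1}$, the following holds. If $x+\theta M_r(x)$ contains an ε-feasible point, then every ε-perturbation takes the value $t$ on $x+M_r(x)$.*

*Proof.* Put $\varepsilon'=\sqrt m\,\varepsilon$. After a translation and orthogonal changes of coordinates, the map $u\mapsto l(x+Au)$ becomes

$$(u',y)\mapsto\bigl(\Sigma u'+R'(u',y),\ \sigma_my_1+R_m(u',y)\bigr),\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{m-1}).$$

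The map $\Sigma^{-1}R'$ is $\frac12$-Lipschitz and vanishes at 0. For $|w|,|y|\le1/16$, the contraction principle gives a unique solution of $u'+\Sigma^{-1}R'(u',y)=w$ with $|u'|\le1/4$. This solution is continuous in $(w,y)$ and 2-Lipschitz in $w$.

In the coordinates $s=\Sigma w$ and $y$, the map is $(s,\varphi(s,y))$, with φ 1-Lipschitz in $s$. Let $\varphi^-(s)$ and $\varphi^+(s)$ be the minimum and maximum of φ over $|y|\le1/16$. They too are 1-Lipschitz.

Points of $x+\theta M_r(x)$ have $|u|\le1/32$, hence $|w|\le3/64$. Suppose that one of them is ε-feasible for $t=(s,\tau)$. Since $2\varepsilon'\le\sigma_{m-1}/64$, the closed ball $B(s,\varepsilon')$ lies in the range of the coordinate $s$. Moreover,

$$\varphi^-(s)-2\varepsilon'\le\tau\le\varphi^+(s)+2\varepsilon'.$$

After discarding a set of measure $C\varepsilon\det\Sigma$, we have $\varphi^-(s)+2\varepsilon'<\tau<\varphi^+(s)-2\varepsilon'$.

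Let $y(\lambda)$, $0\le\lambda\le1$, be the segment from a minimizer of $\varphi(s,\cdot)$ to a maximizer. On $B(s,\varepsilon')\times[0,1]$ write the perturbed map as $(\tilde s,\tilde\tau)$. Then $|\tilde s(s',\lambda)-s'|\le\varepsilon'$. Also $\tilde\tau<\tau$ for $\lambda=0$, and $\tilde\tau>\tau$ for $\lambda=1$. By Brouwer's theorem, the map

$$(s',\lambda)\mapsto\bigl(s+s'-\tilde s,\ \min\{1,\max\{0,\lambda+\tau-\tilde\tau\}\}\bigr)$$

has a fixed point, and there $(\tilde s,\tilde\tau)=t$. □

*Proof of Proposition 4.* Unsafe values lie within $\sqrt m\,\varepsilon$ of $l(D)$, so the bound is trivial if $\eta^2<64\varepsilon$. Otherwise use the scales $\eta/2,\eta/4,\dots,r_0$, where $r_0$ is the last one with $r_0^2\ge16\varepsilon$. Partition $D$ according to the first scale at which a point is resolved, and cover each part by Lemma 6 at that scale. Each set $x+M_r(x)$ has diameter at most η, so it suffices to add up the exceptional sets.

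The first scale contributes at most $C\eta^{-n}\varepsilon\eta^{m-1}=C\varepsilon\eta^{-2}$, by Lemma 7.

Suppose that $x$ is first resolved at a later scale $r$. It is unresolved at scale $2r$, and $M_r(x)\subset M_{2r}(x)$, so $\sigma_{m-1}\le Cr^2$. This scale therefore contributes at most $Cr^{-n}\varepsilon r^m=C\varepsilon/r$. These terms sum to $O(\sqrt\varepsilon)$.

Finally, cover the points that are never resolved at scale $r_0$. For such a centre $x$ we have $\sigma_m\le\sigma_{m-1}\le Cr_0^2$. The ε-neighbourhood of $l(x+\theta M_{r_0}(x))$ thus has measure at most $Cr_0^{m+2}$. Discarding all these neighbourhoods costs $Cr_0^{m+2-n}=O(\sqrt\varepsilon)$. □

## 6. Examples Attaining the Bounds

**PROPOSITION 5.** *Let $m\ge2$ and $d<2(k-1)$. There is $c_0>0$ such that, whenever $0<\eta\le c_0$ and $0<\varepsilon\le c_0\eta^{k+d+1}$, some $l$ with $\|l\|_k\le1$ satisfies*

$$U_l(\varepsilon,\eta)\ge c_0\left(\frac{\varepsilon}{\eta^{d+1}}+\varepsilon^{\,2-(d+2)/k}\right).$$

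*Proof.* It suffices to attain each term separately.

For the first term, place $N$ disjoint balls of radius $2\eta$ in $[0,1]^{d+1}$, with $N$ of order $\eta^{-(d+1)}$. Let φ be a sum of scaled copies of a fixed smooth bump, the $i$-th supported in the $i$-th ball and having its maximum $2i\varepsilon$ at the centre. Then $\|\varphi\|_k\le CN\varepsilon\eta^{-k}\le1$.

Put $l(w,y)=(w,\varphi(y))$, with $w\in[0,1]^{m-1}$. If $t\in[0,1]^{m-1}\times(2i\varepsilon,(2i+1)\varepsilon]$, the $i$-th centre gives an ε-feasible point with no feasible point within η. Hence $U_l\ge N\varepsilon$.

For the second term, apply Lemma 1 with $\nu=d+2<2k$. Let $J$ be the least integer with $4^{-kJ}\le\varepsilon$, and put

$$\delta_j=(J-j+2)^{-2},\qquad a=c_1\,2^{\nu J}4^{-kJ}.$$

Then

$$a2^{-\nu j}=c_1\,2^{-(2k-\nu)(J-j)}\,4^{-kj}\le Cc_1(\delta_j4^{-j})^k,$$

so $\|\Phi\|_k\le1$ for a small constant $c_1\le1$. Put $l(w,y)=(w,\Phi(y))$, with $w\in[0,1]^{m-2}$. Almost every $t\in[0,1]^{m-2}\times[0,a]^2$ has an ε-feasible point but no feasible point. Thus $U_l\ge a^2$, which has order $\varepsilon^{2-\nu/k}$. □

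**REMARK 3.** For $k=2$ these maps are d.c., with convex parts whose Lipschitz constants are bounded uniformly. Taking $d=1$ shows that Proposition 4 is sharp in the same range of ε and η.

For $d=2$, no uniform bound by a positive power of ε is possible, in spite of Proposition 2(c). Indeed, take $k=2$, $\nu=4$ and $a=c_1(J+2)^{-4}$ in the second construction. Condition (1) holds, and $U_l$ is at least of order $(\log(1/\varepsilon))^{-8}$.

## 7. Conclusions

For problems on a cube with at most one equality, the pitfall described in [16] occurs only on a null set of right-hand sides. With two or more equalities, the number $d$ of degrees of freedom decides. The pitfall is a null event for $d\le2(k-1)$ in the class $C^k$, and for $d\le2$ in the d.c. class. Beyond these limits it may occur with probability one, and randomizing the right-hand sides does not remove the distinction between optimal and essential optimal solutions.

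Strictly below these limits, Propositions 3 and 4 say how small the tolerance must be. The examples of Section 6 use no perturbation at all. Thus protection against every continuous ε-perturbation costs, in the worst case, no more in order of magnitude than protection against the error of the relaxation alone, apart from a possible logarithm when $k=d+2$. We have not determined whether that logarithm is needed, nor the exact rate on the dividing lines.
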